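# A passage time approach to triangle inequalities for Wishart and Wigner spectral edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stojnic recently derived large deviation exponents of Wishart and Wigner spectral edges from partially lifted *random duality theory* (RDT). In his formulas the two dimensions of a Gaussian matrix contribute separate terms, which telescope at the lower edge. We show that this reflects a structure present at every finite size. The smallest singular value of a real $m\times n$ Gaussian matrix has exactly the law of a *passage time* through independent Poisson layers of intensities $n,n+1,\dots$. It follows that smallest singular values of independent Gaussian matrices satisfy a stochastic *triangle inequality in the dimensions*. We prove companion inequalities for the largest singular value and the largest GOE eigenvalue. The main tool is a Robinson–Schensted insertion that randomly discards entries. Its first row gives the lower edge, and its last row, run backwards in time, gives the upper edge.

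**Index Terms: Wishart/Wigner matrix; Spectral edges; Stochastic order; Passage times; Robinson–Schensted insertion.**

## 1 Introduction

Extreme singular values of Gaussian matrices govern conditioning in numerical linear algebra, root tests in multivariate statistics, and recovery guarantees in compressed sensing. Let $\xi^-_{m,n}$ and $\xi^+_{m,n}$ be the smallest and largest of the $\min(m,n)$ singular values of an $m\times n$ matrix $A$ with independent standard normal entries. For $m=n$, let $\xi^{wig}_n$ be the largest eigenvalue of $\bar W/\sqrt2$, where $\bar W=(A+A^T)/2$. These variables concentrate near $|\sqrt m-\sqrt n|$, $\sqrt m+\sqrt n$ and $\sqrt n$.

Stojnic [1] studied their *large deviation principles* (LDPs) through exponential moments. Take $m\sim aN$ and $n\sim bN$ with $a>b$, take $c\ge0$, and put $\psi_a(c)=\int_0^c\sqrt{a+s^2/4}\,ds$. His three exponents can be rewritten as

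$$
\begin{aligned}
\tfrac1N\log\mathbb E e^{c\sqrt N\xi^+_{m,n}}&\to\psi_b(c)+\psi_a(c),\\
\tfrac1N\log\mathbb E e^{-c\sqrt N\xi^-_{m,n}}&\to\psi_b(c)-\psi_a(c),\\
\tfrac1N\log\mathbb E e^{c\sqrt N\xi^{wig}_{n}}&\to\psi_b(c).
\end{aligned}\tag{1}
$$

They are proved in [1] as upper bounds, and are found there numerically to reproduce the classical rates.

The middle line telescopes. For $k>m>n$, the lower deviations of $\xi^-_{k,n}$ cost the same as those of a sum of independent copies of $\xi^-_{k,m}$ and $\xi^-_{m,n}$. Passage times behave in this way, which suggests a question: *is the smallest singular value of a Gaussian matrix a random distance between its two dimensions?* We show that it is, for all finite dimensions.

### 1.1 Relevant prior work

***LDPs and comparisons:*** The edge LDPs were obtained by Coulomb gas methods in [2, 3, 4]. The approach of [1] rests on the Slepian–Gordon inequalities [5, 6], which bound outer deviation probabilities from above. Slepian's lemma also shows that $\xi^+_{m,n}$ stochastically dominates an independent sum $\xi^{wig}_m+\xi^{wig}_n$, and a bilinear-versus-quadratic comparison of this kind is used in [7]. Recent comparisons across parameters include couplings of tridiagonal models [8] and monotonicity of mean singular values [9]. We know of no earlier inequality that splits a finite format into two independent ones at the lower edge.

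***Finite-dimensional laws:*** Constantine [10] expressed the law of $\xi^+_{m,n}$ in zonal polynomials. Khatri [11] did so for $\xi^-_{m,n}$ when $m-n$ is odd. We use both formulas as given in [12]. Densities and small-ball estimates are in [13, 14], and [15] is a recent survey of the hard edge.

***Passage times:*** The largest complex Wishart eigenvalue is an exponential last passage time [16], and real analogues exist for nearly square formats [17, 18, 19]. Two results on the lower edge are closest to ours. Tracy and Widom [20] related the smallest *complex* Wishart eigenvalue to monotone subsequences of random words over a fixed alphabet. Borodin and Forrester [21] identified the $n\to\infty$ hard edge laws, including real ones, with laws of increasing subsequences in homogeneous Poisson models. Our model treats real matrices of every finite format. Its layers do not depend on the format, so different formats can be concatenated.

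***Insertion dynamics:*** We use the familiar link between the first row of a tableau, Hammersley's process and polynuclear growth [22, 23]. Our rule of appending a cell after an insertion is a variant of those of Beissinger [24] and Marberg and Zhang [25]. Other randomized insertion and growth rules appear in [26, 27]. To our knowledge, the discarding rule below is new.

### 1.2 Our contributions

Write $X\preceq Y$ if $\mathbb P(X>t)\le\mathbb P(Y>t)$ for all $t$. In Section 2.2 we represent $\xi^-_{m,n}$ as a passage time for all $m\ge n$. We then prove, for all $k,m,n\ge1$ and with independent terms on each right-hand side,

$$
\xi^-_{k,n}\preceq\xi^-_{k,m}+\xi^-_{m,n},\qquad
\xi^+_{k,n}\succeq\xi^+_{k,m}-\xi^-_{m,n},\qquad
\xi^{wig}_{n}\succeq\xi^{wig}_{m}-\xi^-_{m,n}
$$

(Sections 2.2, 2.3 and 3). The first is Wald's triangle axiom for statistical metric spaces [28]. All three bound outer deviation probabilities from below, opposite to the direction supplied by RDT.

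When $m-n$ is positive and even, we also prove refined forms with $\xi^-_{m-1,n}$ in place of $\xi^-_{m,n}$. For $k>m>n$ the inequalities lose nothing on the LDP scale, and the refined first one has the exact small-ball constant (Section 2.4). Section 2.5 treats the lower edge of complex matrices.

## 2 Triangle inequalities for Wishart matrices

Random variables that are added or subtracted in a stochastic inequality are always independent. We write $\chi_j$ for the norm of a standard normal vector in $\mathbb R^j$ and $\mu_j=\mathbb E\chi_j$. Then

$$
\mu_j\mu_{j+1}=j,\qquad \mathbb E\chi_j^r=\mu_j\mu_{j+1}\cdots\mu_{j+r-1}.\tag{2}
$$

We now define the passage model. Order intervals by $[v,u]\le[v',u']$ if $v\le v'$ and $u\le u'$. The *layers* $\Pi_1,\Pi_2,\dots$ are independent Poisson processes of intervals $[v,u]\subset\mathbb R$, where $\Pi_j$ has intensity $j\,dv\,du$ on $\{v<u\}$.

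Let $J=(j_1,\dots,j_L)$ be a list of distinct layers. A *$J$-chain* is a sequence $I_1\le\dots\le I_L$ with $I_r\in\Pi_{j_r}$, except that at an even position $r$ any one-point interval $[x,x]$ may be used instead. Set

$$
T(J)=\min\{t:\ [0,t]\text{ contains a }J\text{-chain}\}.
$$

Define $T^*(J)$ in the same way, after adding a single interval $[0,\eta]$ to the first layer of the list. Here $\eta$ is independent of the layers and $\mathbb P(\eta>y)=\mathbb Ee^{-y\chi_{j_1}}$. If $L$ is odd, the reflection $x\mapsto t-x$ shows that reversing $J$ does not change the law of $T(J)$.

### 2.1 An insertion process that discards entries

Fix $n\ge1$. A *shape* is a Young diagram $\lambda=(\lambda_1\ge\dots\ge\lambda_n\ge0)$. For $\epsilon\in\{0,1\}$, let $\mathcal P_\epsilon$ consist of the shapes with all $\lambda_i\equiv\epsilon\pmod2$.

A *tableau* is a filling of a shape by distinct positive reals that increase along rows and columns. We write $h_i(y)$ for the number of entries smaller than $y$ in row $i$, with $h_{n+1}=0$. The tableaux of shape $\lambda$ with entries below $t$ have Lebesgue volume $V_\lambda(t)=f^\lambda t^{|\lambda|}/|\lambda|!$, where $f^\lambda$ counts standard tableaux.

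Give the cell $(i,j)$ the weight $w(i,j)=n+j-i$, and put

$$
\omega(\lambda)=\prod_{b\in\lambda}\mu_{w(b)},\qquad M_\lambda(t)=e^{-nt^2/2}\,\omega(\lambda)V_\lambda(t).
$$

Let $\rho^\epsilon_t$ be the measure with density $e^{-nt^2/2}\omega(\lambda)$ on the tableaux with shape in $\mathcal P_\epsilon$ and entries below $t$. It gives mass $M_\lambda(t)$ to the shape $\lambda$.

Put $l_i=\lambda_i+n-i$ and $\Delta(l)=\prod_{i<j}(l_i-l_j)$. We have $f^\lambda/|\lambda|!=\Delta(l)/\prod_i l_i!$ and $\mu_1\cdots\mu_l/l!=2^{-l/2}/\Gamma(l/2+1)$. Hence, for every shape,

$$
M_\lambda(t)=K(t)\,\Delta(l)\prod_{i=1}^np(l_i),\qquad p(l)=\frac{(t/\sqrt2)^l}{\Gamma(l/2+1)},\tag{3}
$$

where $K(t)$ is $e^{-nt^2/2}t^{-n(n-1)/2}$ times a constant depending only on $n$. In particular $\rho_t^\epsilon$ is finite.

Schensted's row insertion of $v$ into a tableau $P$ works as follows. The number $v$ replaces the smallest larger entry of the first row, that entry is inserted in the same way into the second row, and so on, until a number is placed in a new cell. The visited cells $b_i=(i,j_i)$, $1\le i\le r$, form the *route* and satisfy $j_1\ge\dots\ge j_r$. Therefore

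$$
n+h_1(v)=w(b_1)>w(b_2)>\dots>w(b_r)\ge0,
$$

and $w(b_r)=0$ if $r=n+1$. For $i<r$, the insertion *truncated at row $i$* stops after row $i$ and discards the number $y$ displaced from $b_i$. It produces a tableau $P'$ of the same shape as $P$.

**Lemma 1.** *Up to null sets, $(P,v)\mapsto(P',y)$ is a bijection from the pairs whose route has more than $i$ cells onto the pairs with $h_i'(y)>h'_{i+1}(y)$, where $h'$ refers to $P'$. It only permutes the numbers involved, and*

$$
w(b_i)-w(b_{i+1})=h'_i(y)-h'_{i+1}(y).\tag{4}
$$

*Proof.* The first $i$ rows of $P'$ are those produced by the full insertion. Row $i$ has only decreased, so $P'$ is a tableau. We have $j_i=h_i'(y)$ and $j_{i+1}=h'_{i+1}(y)+1$, which gives (4).

Conversely, suppose $h_i'(y)>h'_{i+1}(y)$. Put $y$ into the cell $(i,h_i'(y))$. The assumption says that the entry below this cell, if there is one, exceeds $y$. The displaced number replaces the largest smaller entry of row $i-1$, and so on upwards. This is the usual reverse insertion. It yields a tableau $P$ and an expelled number $v$, and it inverts the map. ∎

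We define two Markov processes on tableaux with shapes in $\mathcal P_\epsilon$. At time $u$ all entries are at most $u$.

In the *forward process*, $u$ increases. Each $v\in(0,u)$, with route $b_1,\dots,b_r$, can cause the following moves.

- **(F1)** For each $i<r$, at rate $(w(b_i)-w(b_{i+1}))\,dv$, perform the insertion truncated at row $i$.
- **(F2)** At rate $w(b_r)\,dv$, perform the full insertion and then append the entry $u$ to row $r$.

Move (F2) stays in $\mathcal P_\epsilon$, because unequal rows differ by at least two.

In the *backward process*, $u$ decreases.

- **(B1)** For each $i\le n$ and $y\in(0,u)$, at rate $(h_i(y)-h_{i+1}(y))\,dy$, apply the inverse map of Lemma 1 and discard $v$.
- **(B2)** When $u$ reaches the largest entry, delete that entry. Then remove the cell to its left by reverse insertion and discard the expelled number. If there is no cell to its left, kill the process.

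Killing occurs only if $\epsilon=1$ and the deleted entry is the only one in row $n$.

**Lemma 2.** *Let $0\le u_0<U$. The forward process started from $\rho^\epsilon_{u_0}$ and the backward process started from $\rho^\epsilon_U$, restricted to survival until time $u_0$, induce the same measure on trajectories over $[u_0,U]$. Consequently:*

*(a) the forward process started from the empty tableau at time $0$ has law $\rho^0_t$ at time $t$;*

*(b) the surviving part of the backward process started from $\rho^\epsilon_U$ has distribution $\rho^\epsilon_t$ at every time $t<U$.*

*Proof.* Put $H_u=\int_0^uh_1(y)\,dy$, evaluated for the tableau at time $u$. The rates telescope, so the total forward rate is $nu+H_u$ and the total rate of (B1) is $H_u$. Both are at most $U(n+|\lambda|)$. A forward move adds at most two cells and a backward move adds none, so neither process explodes.

Fix the initial shape and the type and row of every move. Forwards, a trajectory is specified by its initial tableau, the times of all moves, and the inserted numbers. Backwards, it is specified by its final tableau and by the times and numbers $y$ of the truncated moves. Move (B1) undoes (F1) by Lemma 1, and (B2) undoes (F2). So the two descriptions are in bijection. The bijection is piecewise a permutation of coordinates and therefore preserves Lebesgue measure.

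Let $\lambda^0,\lambda^1$ be the shapes at times $u_0,U$. By (4), the product $Q$ of the rates of the truncated moves is the same in both directions. The two densities are

$$
e^{-nu_0^2/2}\,\omega(\lambda^0)\,Q\prod_{\text{(F2) moves}}w(b_r)\;e^{-\int_{u_0}^U(nu+H_u)du}
\qquad\text{and}\qquad
e^{-nU^2/2}\,\omega(\lambda^1)\,Q\,e^{-\int_{u_0}^UH_u\,du}.
$$

By (2), each (F2) move multiplies $\omega$ by $\mu_{w(b_r)}\mu_{w(b_r)+1}=w(b_r)$. Thus the densities agree.

Taking the marginal at time $u_0$ gives (b). For $\epsilon=0$ there is no killing, and $\rho_0^0$ is the unit mass at the empty tableau. Taking the marginal at time $U$ gives (a). ∎

To connect these measures with singular values, we recall the classical formulas. Let $C_\kappa$ be the zonal polynomials, and set

$$
(a)_\kappa=\prod_{(i,j)\in\kappa}\Big(a+j-1-\frac{i-1}2\Big),\qquad
{}_1F_1(a;b;X)=\sum_\kappa\frac{(a)_\kappa}{(b)_\kappa}\frac{C_\kappa(X)}{|\kappa|!}.
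$$

**Theorem 1** ([10, 11]; see [12, Sections 7.2, 7.4 and 9.7]). *Let $s=t^2/2$ and $m\ge n$. Then*

$$
\frac{C_\kappa(I_n)}{|\kappa|!}=4^{|\kappa|}\Big(\frac n2\Big)_\kappa\frac{f^{2\kappa}}{(2|\kappa|)!},\qquad {}_1F_1(a;b;X)=e^{\operatorname{tr}X}\,{}_1F_1(b-a;b;-X),\tag{5}
$$

$$
\mathbb P(\xi^+_{m,n}\le t)=s^{mn/2}\prod_{i=1}^n\frac{\Gamma(\frac{i+1}2)}{\Gamma(\frac{m+i+1}2)}\;{}_1F_1\Big(\frac m2;\frac{m+n+1}2;-sI_n\Big).\tag{6}
$$

*If $m-n$ is odd, then*

$$
\mathbb P(\xi^-_{m,n}>t)=e^{-ns}\sum_{2\kappa_1<m-n}\frac{C_\kappa(sI_n)}{|\kappa|!}.\tag{7}
$$

**Lemma 3.** *(a) If $m-n$ is positive and odd, then $\mathbb P(\xi^-_{m,n}>t)=\rho^0_t(\lambda_1<m-n)$.*

*(b) For every $m\ge1$ and $\epsilon\equiv m\pmod 2$, we have $\mathbb P(\xi^+_{m,n}\le t)=\rho^\epsilon_t(\lambda_n\ge m)$.*

*Proof.* By (2), $\omega(2\kappa)=2^{|\kappa|}(n/2)_\kappa$. So (5) gives $e^{-ns}C_\kappa(sI_n)/|\kappa|!=M_{2\kappa}(t)$, and (a) is (7).

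The prefactor in (6) is symmetric in $m,n$. By (5), so is $(m/2)_\kappa C_\kappa(I_n)$. Hence (6) also holds for $m<n$. The second identity in (5) turns it into

$$
\sum_\kappa M_{2\kappa}(t)\prod_{i=1}^n\frac{s^{m/2}\,\Gamma(l_i/2+1)}{\Gamma((l_i+m)/2+1)},\qquad l_i=2\kappa_i+n-i.
$$

By (3), the summand is $M_\lambda(t)$ with $\lambda_i=2\kappa_i+m$. These are exactly the shapes in $\mathcal P_\epsilon$ with $\lambda_n\ge m$. ∎

Taking $m=1$ in (b) shows that $\rho^1_t$ has total mass at most one.

### 2.2 Wishart minimal eigenvalue

Khatri's formula covers one parity. We first derive its counterpart for the other. Let $\lambda^{+r}$ denote $\lambda$ with $r$ cells added to its first row.

**Lemma 4.** *If $m-n\ge0$ is even, then*

$$
\mathbb P(\xi^-_{m,n}>t)=\sum_{\substack{\lambda\in\mathcal P_0\\ \lambda_1<m-n}}M_\lambda(t)+\sum_{\substack{\lambda\in\mathcal P_0\\ \lambda_1=m-n}}\ \sum_{r\ge0}(-1)^rM_{\lambda^{+r}}(t).\tag{8}
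$$

*Proof.* We fix $n$ and continue Lemma 3(a) in the variable $m$. Call a family of entire functions $(\Phi_m)_{m\ge n}$ *admissible* if

$$
\Phi_m(t)=\sum_{r=0}^n g_r(m)\,t^{r(m-n)}\sum_{q\ge0}R_{r,q}(m)\,t^q,\qquad g_r(m)=\prod_{i=1}^r\frac{2^{-m/2}}{\Gamma(\frac{m+i+1}2)},
$$

where each $R_{r,q}$ is a rational function without poles in $[n,\infty)$. Admissibility is preserved by linear combinations and by multiplication with an entire function that does not depend on $m$.

An admissible family that vanishes for infinitely many $m$ vanishes for all $m\ge n$. Otherwise, take the lexicographically first $(r,q)$ with $R_{r,q}\not\equiv0$. For $m>n+q$, the coefficient of $t^{r(m-n)+q}$ in $\Phi_m$ is $g_r(m)R_{r,q}(m)$. So $R_{r,q}$ has infinitely many zeros, a contradiction.

We work in the exterior algebra of $\mathbb R^n$ and write its product by juxtaposition. Let $[X]$ be the coefficient of $e_1\cdots e_n$ in $X$.

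*Step 1: the probabilities $\mathbb P(\xi^-_{m,n}>t)$ are admissible.* Put

$$
\phi(x)=x^{m-n}e^{-x^2/2}\sum_{i=1}^nx^{2i-2}e_i,\qquad S_r(t)=\int_{t<x_1<\dots<x_r}\phi(x_1)\cdots\phi(x_r)\,dx,\qquad S_0=1.
$$

The joint density of the singular values [12, Section 3.2] gives $\mathbb P(\xi^-_{m,n}>t)=[S_n(t)]/D_{m,n}$. Here $D_{m,n}$ is $2^{mn/2}\prod_{i=1}^n\Gamma(\frac{m-i+1}2)$ times a constant depending only on $n$, and $D_{m,0}=1$. Integrating $S_r'=-\phi S_{r-1}$ repeatedly, we get

$$
S_n(t)=\sum_{r=0}^n(-1)^r\Big(\int_{t>x_1>\dots>x_r>0}\phi(x_1)\cdots\phi(x_r)\,dx\Big)S_{n-r}(0).
$$

By termwise integration, the bracket is $t^{r(m-n)}$ times a power series whose coefficients are rational in $m$, without poles in $[n,\infty)$.

Each coordinate of $S_{n-r}(0)$ is $D_{m-r,n-r}$ times the mean of a fixed Schur polynomial of an $(n-r)$-dimensional Wishart matrix. That matrix is a sum of $m-r$ independent identically distributed matrices, so the mean is a polynomial in $m$. Finally, $D_{m-r,n-r}/D_{m,n}$ is a constant times $2^{-rm/2}/\prod_{i=1}^r\Gamma(\frac{m-i+1}2)$, which is $g_r(m)$ times a polynomial. This proves Step 1.

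*Step 2: one expression for both parities.* Put $d_l=p(l)\sum_{i=1}^nl^{i-1}e_i$. By (3), $M_\lambda=K\,[d_{l_n}\cdots d_{l_1}]$. Define

$$
Z_0=0,\qquad Z_1=1,\qquad Z_{m+2}=Z_m+Z_{m+1}d_m.
$$

By induction, $Z_m$ is the sum of the products $d_ld_{l'}\cdots$ over the increasing sequences in $\{0,\dots,m-2\}$ that start with an even number, alternate in parity, and have length $\equiv m-1\pmod 2$. Such sequences of length $n$ encode shapes in $\mathcal P_0$. Set

$$
\tau_m=\sum_{r\ge0}(-1)^rd_{m+r},\qquad Y_m=Z_{m+1}-Z_m\tau_m=Z_{m-1}+Z_m\tau_{m-1},\qquad G_m=Z_m+Y_m.
$$

The two forms of $Y_m$ agree because $\tau_{m-1}+\tau_m=d_{m-1}$.

If $m-n$ is odd, then $K[G_m]=K[Z_m]$, which equals $\mathbb P(\xi^-_{m,n}>t)$ by Lemma 3(a). If $m-n$ is even, then $K[G_m]=K[Z_{m-1}+Z_m\tau_{m-1}]$, which is the right-hand side of (8).

*Step 3: $[G_m]$ is admissible.* Since $d_md_m=0$, we have $d_m\tau_{m+1}=\tau_md_m$. Hence

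$$
Y_{m+2}-Y_m=Z_{m+2}\tau_{m+1}+Z_m\tau_m=Z_md_m+Z_{m+1}\tau_md_m=Y_{m+1}d_m.
$$

So $G_{m+2}=G_m+G_{m+1}d_m$. The series $\sum_l\|d_l\|$ converges locally uniformly in $t\in\mathbb C$. Thus $G_m=Z_m+Z_{m+1}-Z_m\tau_m$ has the same entire limit $G_\infty$ along even and odd $m$.

It follows that $G_m=G_\infty-\sum_{j\ge0\text{ even}}G_{m+j+1}d_{m+j}$. Products of $n+1$ vectors vanish, so iteration gives

$$
G_m=\sum_{r=0}^n(-1)^r\,G_\infty\sum_{\substack{0\le j_1<\dots<j_r\\ j_i\equiv i-1\ (2)}}d_{m+j_r}\cdots d_{m+j_1}.
$$

Each coordinate of the last product is $g_r(m)\,t^{rm+j_1+\dots+j_r}$ times a rational function of $m$ whose poles are negative. Only finitely many terms contribute to each power of $t$. This proves Step 3.

As $1/K$ is entire, the family $\mathbb P(\xi^-_{m,n}>t)/K(t)-[G_m]$ is admissible. It vanishes whenever $m-n$ is odd, and therefore for all $m\ge n$. ∎

**Theorem 2.** *For all $m\ge n\ge1$,*

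$$
\xi^-_{m,n}\overset{d}{=}\begin{cases}T(m-1,m-2,\dots,n),& m-n\text{ odd},\\ T^*(m,m-1,\dots,n),& m-n\text{ even}.\end{cases}
$$

*Proof.* Let $X_r(u)$ be the least left endpoint of $I_r$ over all $(n,\dots,n+r-1)$-chains in $[0,u]$. Set $X_r(u)=\infty$ if there is no such chain, and $X_0=0$. As $u$ grows, these variables change in two ways:

- An interval $[v,u]\in\Pi_{n+r-1}$ with $X_{r-1}<v<X_r$ sets $X_r=v$.
- When $X_r$ first becomes finite for an odd $r$, the interval $[u,u]$ sets $X_{r+1}=u$.

Now let $x_1<x_2<\dots$ be the first row of the forward process, with $x_0=0$ and absent entries equal to $\infty$. A number $v<u$ with $x_{r-1}<v<x_r$ replaces $x_r$ at total rate $w(1,r)\,dv=(n+r-1)\,dv$. If this creates a cell, then $u$ is appended. So the first row and $(X_r)$ are the same Markov process. By Lemma 2(a), $(X_r(t))_r$ is distributed as the first row under $\rho_t^0$.

If $m-n$ is odd, this gives $\mathbb P(T(n,\dots,m-1)>t)=\rho^0_t(\lambda_1<m-n)$. Lemma 3(a) and reflection finish this case.

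Let $L=m-n$ be even. After reflection in $[0,t]$, the list becomes $(n,\dots,m)$ and the extra interval becomes $[t-\eta,t]$, in the last layer. There is no chain exactly when $\lambda_1<L$, or when $\lambda_1=L$ and $\eta>t-x_L$. By (2),

$$
\mathbb P(\eta>t-x_L\mid x_L)=\sum_{r\ge0}(-1)^r\mu_m\cdots\mu_{m+r-1}\frac{(t-x_L)^r}{r!}.
$$

Suppose $\lambda_1=L$. The integral of $(t-x_L)^r/r!$ over the tableaux of shape $\lambda$ with entries below $t$ is $V_{\lambda^{+r}}(t)$. Also $\omega(\lambda)\mu_m\cdots\mu_{m+r-1}=\omega(\lambda^{+r})$. Hence $\mathbb P(T^*(m,\dots,n)>t)$ is the right-hand side of (8). ∎

With one layer, Theorem 2 gives $\mathbb P(\xi^-_{n+1,n}>t)=e^{-nt^2/2}$ and $\mathbb P(\xi^-_{n,n}>t)=e^{-nt^2/2}\,\mathbb Ee^{-t\chi_n}$. The first is classical, and the second is a form of Edelman's law [13].

**Theorem 3.** *For all $k,m,n\ge1$,*

$$
\xi^-_{k,n}\preceq\xi^-_{k,m}+\xi^-_{m,n}.\tag{9}
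$$

*If $k\ge m>n$ and $m-n$ is even, then*

$$
\xi^-_{k,n}\preceq\xi^-_{k,m}+\xi^-_{m-1,n}.\tag{10}
$$

*Proof.* We start with (10). The numbers $k-n$ and $k-m$ have the same parity. So Theorem 2 represents $\xi^-_{k,n}$ and $\xi^-_{k,m}$ by descending lists with the same first layer and, in the even case, the same extra interval.

Let $T_1\overset d=\xi^-_{k,m}$ be the passage time down to layer $m$. Layer $m-1$ has an even position, so an optimal chain can be continued by $[T_1,T_1]$. Let $T_2$ be the least $t$ such that $[T_1,T_1+t]$ contains an $(m-2,\dots,n)$-chain. These layers are translation invariant and independent of $T_1$. Hence $T_2$ is independent of $T_1$ and distributed as $\xi^-_{m-1,n}$. The concatenated chain lies in $[0,T_1+T_2]$, which proves (10).

For (9), we may assume $k\ge n$ by symmetry. By interlacing, $\xi^-$ increases with its larger dimension and decreases with its smaller one. This settles the cases $m\ge k$ and $m\le n$. Let $k>m>n$. If $m-n$ is even, use (10) and $\xi^-_{m-1,n}\preceq\xi^-_{m,n}$. If $m-n$ is odd, use (10) with $m+1$ in place of $m$, together with $\xi^-_{k,m+1}\preceq\xi^-_{k,m}$. ∎

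The representation also compares finite matrices with their hard edge limit.

**Corollary 1.** *Fix an odd $L\ge1$. Then $\sqrt n\,\xi^-_{n+L,n}$ is stochastically nondecreasing in $n$, and $\sqrt{n+L-1}\,\xi^-_{n+L,n}$ is stochastically nonincreasing in $n$. Both converge in law to the passage time $\mathcal H_L$ through $L$ layers of unit intensity, and*

$$
\frac{\mathcal H_L}{\sqrt{n+L-1}}\preceq\xi^-_{n+L,n}\preceq\frac{\mathcal H_L}{\sqrt n}.
$$

*Proof.* Multiplying lengths by $\sqrt b$ divides intensities by $b$, and adding intervals can only shorten a passage time. For $0\le i<L$, the intensity $(n+i)/n$ is nonincreasing in $n$ and at least $1$. The intensity $(n+i)/(n+L-1)$ is nondecreasing in $n$ and at most $1$. This gives the monotonicity and the two bounds, and the bounds give the convergence. ∎

### 2.3 Wishart maximal eigenvalue

The upper edge comes from the last row of the backward process.

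**Theorem 4.** *For all $k,m,n\ge1$,*

$$
\xi^+_{k,n}\succeq\xi^+_{k,m}-\xi^-_{m,n}.\tag{11}
$$

*If $m-n$ is positive and even, then*

$$
\xi^+_{k,n}\succeq\xi^+_{k,m}-\xi^-_{m-1,n}.\tag{12}
$$

*Proof.* We first prove (12). Use Section 2.1 with $k$ rows and $\epsilon\equiv m\equiv n\pmod 2$. Start the backward process from $\rho_U^\epsilon$, and call the resulting measure $\mathbb Q$. Its total mass is at most one.

For $j\equiv\epsilon$, let $\theta_j$ be the time at which $\lambda_k$ drops below $j$. Killing counts as a drop below $1$, and $\theta_j=\infty$ if $\lambda_k<j$ at time $U$. By Lemmas 2(b) and 3(b),

$$
\mathbb Q(\theta_j<t)=\mathbb P(\xi^+_{k,j}\le t),\qquad t\le U.\tag{13}
$$

Let $x_1<x_2<\dots$ be the last row, with absent entries equal to $\infty$. Reverse insertions move upwards, so this row evolves on its own. By (B1), a finite $x_j$ jumps to $y\in(x_j,x_{j+1})$, $y<u$, at rate $h_k(y)\,dy=j\,dy$. We may therefore drive it by the layers: $x_j$ jumps to $y$ at time $u$ if $[y,u]\in\Pi_j$ and $x_j<y<x_{j+1}$. By (B2), the last two entries (or the only entry) disappear when $u$ reaches the last one. Every $x_j$ can only increase as time decreases.

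Suppose $\theta_m<\infty$. Let $I_n\le\dots\le I_{m-2}$, with $I_j=[v_j,u_j]$, be an $(n,\dots,m-2)$-chain lying to the left of $\theta_m$. We claim that $\theta_n\ge v_n$.

We may assume $v_n>0$. After moving the one-point intervals slightly, we may almost surely assume that all comparisons between successive intervals are strict. We show by downward induction on $j$ that $x_j\ge v_j$ at all times below $u_j$. The induction starts from $x_{m-1}=\infty$ at times below $\theta_m$.

- Let $I_j\in\Pi_j$. At time $u_j$ we have $x_{j+1}>v_j$. So either $x_j\ge v_j$ already, or $x_j$ jumps to $v_j$.
- Let $I_j=[x,x]$, so that $j+1\equiv\epsilon$. At time $x$ we have $x_{j+1}\ge v_{j+1}>x$. Entries never exceed the current time, so $x_{j+1}$ has disappeared. By parity, $x_j$ disappeared with it.

Thus $x_n\ge v_n$ at times below $u_n$. So $x_n$ is absent at times below $v_n$, which proves the claim.

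It follows that $\theta_n\ge\theta_m-T'$, where $T'$ is the least $t$ such that $[\theta_m-t,\theta_m)$ contains an $(n,\dots,m-2)$-chain. The time $\theta_m$ is a stopping time when intervals are revealed in decreasing order of their right endpoints. By the strong Markov property and Theorem 2, $T'$ is independent of $\theta_m$ and distributed as $\xi^-_{m-1,n}$. With (13), for $t\le U$,

$$
\begin{aligned}
\mathbb P(\xi^+_{k,n}\le t)&\le\mathbb Q(\theta_m=\infty)+\mathbb Q(\theta_m<\infty,\ \theta_m-T'<t)\\
&\le\mathbb P(\xi^+_{k,m}>U)+\mathbb P(\xi^+_{k,m}-\xi^-_{m-1,n}\le t).
\end{aligned}
$$

Letting $U\to\infty$ proves (12).

Since $\xi^+$ increases with both dimensions, (11) is immediate for $m\le n$. For $m>n$, it follows from (12) and interlacing, using $m$ when $m-n$ is even and $m+1$ when $m-n$ is odd. ∎

### 2.4 Agreement with results from [1, 3, 4, 14]

This subsection shows how little the inequalities lose. It is not used in any proof.

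#### 2.4.1 Large deviations

In the notation of [1], differentiation in $c_3$ gives $\phi_1(\hat\gamma_1)=c_3^2/4+\psi_\alpha(c_3)$ and $\phi_{1,l}(\hat\gamma_{1,l})=c_3^2/4-\psi_\alpha(c_3)$. This yields the form (1). The optimal tilt for a deviation to level $u$ solves $u=\sqrt{a+c^2/4}\pm\sqrt{b+c^2/4}$, so

$$
c=\frac1u\sqrt{\big(u^2-(\sqrt a+\sqrt b)^2\big)\big(u^2-(\sqrt a-\sqrt b)^2\big)}.
$$

This is the absolute value of the derivative of the rates in [3, 4]. For $(k,m,n)\sim(d,a,b)N$ with $d>a>b$, the two sides of each inequality have equal exponents:

| Inequality | Tail | Left-hand side | Right-hand side |
|---|---|---|---|
| (9), (10) | lower | $\psi_b-\psi_d$ | $(\psi_a-\psi_d)+(\psi_b-\psi_a)$ |
| (11), (12) | upper | $\psi_b+\psi_d$ | $(\psi_a+\psi_d)+(\psi_b-\psi_a)$ |

#### 2.4.2 Small balls

As $t\to0$, the leading term of $\mathbb P(\xi^-_{m,n}\le t)$ in Lemmas 3(a) and 4 comes from the one-row shape $(m-n+1)$. This recovers the known asymptotics (cf. [14])

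$$
\mathbb P(\xi^-_{m,n}\le t)\sim\mu_n\mu_{n+1}\cdots\mu_m\,\frac{t^{m-n+1}}{(m-n+1)!}.
$$

Under convolution the powers add and the products of the $\mu_j$ multiply. So the distribution functions of the two sides of (10) have ratio tending to one as $t\to0$, for every allowed $k,m,n$. In particular, neither summand in (10) can be multiplied by a constant smaller than one.

### 2.5 Complex entries

For complex matrices the model is simpler and parity plays no role.

**Theorem 5.** *Let $A$ be an $m\times n$ matrix, $m\ge n$, with independent standard complex normal entries, $\mathbb E|A_{ij}|^2=1$. Let $\tilde\Pi_j$ be independent Poisson processes of intensity $j$ in the plane. The smallest singular value of $A$ has the law of the least $t$ such that $[0,t]^2$ contains coordinatewise increasing points $p_n\le\dots\le p_m$ with $p_j\in\tilde\Pi_j$. Consequently, (10) holds for complex matrices whenever $k\ge m>n$.*

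*Proof.* Fix $t$. Run the forward process on all shapes, with $v\in(0,t)$ and without appending $u$ in (F2). We claim that its density at time $u$ is

$$
q_\lambda(u)=e^{-ntu}\,V_\lambda(u)\prod_{b\in\lambda}w(b).
$$

For a density that depends only on the shape, Lemma 1 shows that truncated moves bring in mass at rate $\int_0^th_1$. Mass leaves at rate $nt+\int_0^th_1$. The forward equation therefore reduces to

$$
q_\lambda'=-nt\,q_\lambda+\sum_{b}w(b)\,q_{\lambda-b},
$$

where $b$ runs over the removable cells. It holds because $V_\lambda'=\sum_bV_{\lambda-b}$. The forward equation has a unique solution, since shapes only grow and rates are bounded on each shape. This proves the claim.

As in Theorem 2, the first row records the chains. So the probability of no chain is

$$
e^{-nt^2}\sum_{\lambda_1\le m-n}V_\lambda(t)^2\prod_{b\in\lambda}w(b).
$$

By [20, equation (2.8) and Theorem 3] and the hook-content formula, this is $\mathbb P(\lambda_{\min}(A^*A)>t^2)$.

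For (10), cross the layers $n,\dots,m-1$ in time $T_1$, and then cross the layers $m,\dots,k$ starting from $(T_1,T_1)$. ∎

## 3 Wigner matrix triangle inequality

The Wigner edge is a limit of the upper Wishart edge, so it inherits Theorem 4.

**Theorem 6.** *For all $m,n\ge1$,*

$$
\xi^{wig}_n\succeq\xi^{wig}_m-\xi^-_{m,n}.\tag{14}
$$

*If $m-n$ is positive and even, $\xi^-_{m,n}$ can be replaced by $\xi^-_{m-1,n}$.*

*Proof.* Let $A$ be $k\times n$, with $n$ fixed and $k\to\infty$. By the central limit theorem, $(A^TA-kI)/(2\sqrt k)$ converges in law to a symmetric Gaussian matrix with independent entries, of variance $1/2$ on the diagonal and $1/4$ above it. This is the law of $\bar W/\sqrt2$. Hence $\xi^+_{k,n}-\sqrt k\to\xi^{wig}_n$ in law, and likewise for $m$. Subtract $\sqrt k$ from both sides of (11) and (12). Stochastic order is preserved under weak limits. ∎

For $m\sim aN$ and $n\sim bN$ with $a>b$, the two sides of (14) have exponents $\psi_b$ and $\psi_a+(\psi_b-\psi_a)$. So (14) also loses nothing on the LDP scale.

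## 4 Conclusion

The separation of dimensions in the RDT exponents of [1] has an exact finite-dimensional counterpart. The smallest singular value of a Gaussian matrix is distributed as the time needed to cross the Poisson layers between its two dimensions. The same layers drive the upper edge backwards in time. This gives triangle inequalities for all three spectral edges in all dimensions.

For real matrices, we proved the refined forms with $\xi^-_{m-1,n}$ only for even $m-n$. Whether they also hold for odd $m-n$ is left open, as is the extension to general $\beta$-ensembles.
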